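# Chained COSI: Confidence Balls of Gaussian Radius from Marginal Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchibhotla, Balakrishnan and Wasserman showed that marginal median unbiasedness of an estimator suffices to build a confidence ball for a high-dimensional parameter. Their radius bound has unspecified constants and can be far larger than the radius that a joint central limit theorem would give. From the same black-box estimator, we construct a ball with a finite-sample multiplicative coverage guarantee and a radius of at most $1+o(1)$ times the Gaussian one. This holds for $d$ coordinates with any covariance when $\log(d/\alpha)=o(n)$. Coverage uses only marginal median biases, and the radius bound uses only marginal asymptotic linearity and normality of coordinates and their differences. The joint central limit theorem may fail. The constant one and the range $\log d=o(n)$ are both optimal, and every rule that sees only $o(\log d)$ batch estimates loses a factor of at least two.

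## 1 Introduction

Let $X_1,\dots,X_n$ be IID with law $P$, and let $\theta=\theta(P)\in\mathbb R^d$. We are given an estimator, written $\hat\theta_J$ when computed on a batch $J$ and $\hat\theta_{[m]}$ when computed on $m$ observations. We want a confidence ball of level $1-\alpha$, with $\alpha\le1/2$, in the norm $\|y\|=\max_t|y(t)|$. Other norms are treated in Section 5.

Suppose that $\sqrt n(\hat\theta_{[n]}-\theta)$ had exactly the law of $G\sim N(0,\Sigma)$, with $\Sigma$ known. One would then use the radius $q_\alpha/\sqrt n$, where $q_\alpha$ is the $(1-\alpha)$-quantile of $\|G\|$. We call this the *Gaussian radius*, and we write $\sigma^2=\max_t\Sigma_{tt}$.

The COSI framework of Kuchibhotla, Balakrishnan and Wasserman (2026), KBW below, needs no joint limit law. It takes a pilot estimate $\vartheta$ and $B$ batch estimates whose coordinates have median bias at most $\Delta$. Theorem 5.1 of KBW carries their general validity result, Theorem 2.2, over to this setting and adds a size guarantee. Their ball satisfies
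$$\mathbb P(\theta\text{ is not covered})\le\alpha e^{2B\Delta}.\tag{1}$$
For $B\asymp\log(1/\alpha)$, with probability $1-\alpha$ its radius is at most
$$\|\vartheta-\theta\|+C\,\mathbb E\Big\|\frac1B\sum_{j}\varepsilon_j(\hat\theta_j-\theta)\Big\|+C\max_t\big(\mathbb E|\hat\theta_1(t)-\theta(t)|^2\big)^{1/2},\tag{2}$$
where the $\varepsilon_j$ are random signs. KBW note that their sets can be much wider than classical ones. We ask whether that loss is forced by relying on marginal conditions, and show that it is not when $\log d=o(n)$.

**Review of Related Methods.**

- **Inference from median unbiasedness.** This approach begins with the HulC (Kuchibhotla et al., 2024). For a scalar parameter, Paul and Kuchibhotla (2024) reduce the width to $\sqrt{\pi/2}$ times the Wald width. KBW treat general index sets and are the closest work to ours.
- **Confidence sets for means.** Romano and Wolf (2000), Austern and Mackey (2022), and Ramdas and Martinez-Taboada (2026) combine finite-sample validity with Gaussian efficiency. High-dimensional resampling regions are studied by Arlot et al. (2010), Maillard and Saumard (2026), and Zinovev (2026). Gaussian approximations are given by Resende (2024), Chernozhukov et al. (2026) and arXiv:2612.11551, and optimal widths are studied in arXiv:2612.47154. These works concern means, under assumptions on the data such as moment bounds or symmetry. Our estimator is arbitrary, and our coverage bound involves only its median bias.
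- **Chaining with truncation.** Mendelson and Zinn (2006) truncate the links of a generic chain. Bartl and Mendelson (2025) estimate each link robustly. Given an approximation to the covariance metric, they obtain uniform mean estimation at the Gaussian rate, up to constants. We borrow this link-by-link treatment.

**Main Contributions and Reading Guide.**

1. Section 2 constructs two balls with a common centre and proves their validity (Theorem 2.1). One needs only the hypothesis behind (1), with $B$ proportional to $\log(2/\alpha)$, and satisfies a smaller bound. The other also uses median biases of differences of coordinates, at several batch sizes.
2. Section 3 replaces (2) by $(1+o(1))q_\alpha/\sqrt n$ (Theorem 3.1). For the second ball this needs only marginal conditions. For the first it also needs light tails and a small linearization remainder.
3. Section 4 shows that neither the constant nor the range of $d$ can be improved. It also shows that no choice of test in the original framework achieves a constant below two with $o(\log d)$ batches.

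Proofs are in the supplement. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Chained COSI: Intuition and Description

Two examples show what is lost in (2).

**Example 2.1 (Gaussian coordinates).** Take $X_i\sim N(\theta,I_d)$ and the sample mean, with $\alpha$ and $B$ fixed and $d\to\infty$. By Theorem 4.1(b), every COSI set built from the batch means under the zero-median hypothesis needs at least $2-o(1)$ times the Gaussian radius.

**Example 2.2 (Heavy tails).** Take independent $t_3$ coordinates, the sample mean, and $d=\lceil e^{\sqrt n}\rceil$. Each coordinate of the error exceeds $y\ge1$ with probability at least a constant times $(ny)^{-3}$. Hence both $\|\hat\theta_{[n]}-\theta\|$ and the bound (2) diverge. The Gaussian radius is of order $n^{-1/4}$, and our ball attains it.

The idea is to compute the estimator on many small *cells* of the data. We write each coordinate as a sum of differences along a tree and clip each difference at its own scale. The average of the clipped values has Gaussian-like fluctuations for every $P$, because we bounded its summands ourselves.

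This average may be biased for $\theta$. After an offset has been fitted on a pilot sample, however, the coordinate with the largest bias is fixed. A sign test on larger batches then bounds that bias, as in the hunt-and-test argument of KBW. The inefficiency of the sign test thus affects only a term of lower order.

**Tuning.** Choose integers $A\ge100$ and $x\ge\log(2/\alpha)$, and put $\kappa=1/A$. The default is $x=\lceil\log(2/\alpha)\rceil$. Define
$$u_s=2^sx,\qquad S=\min\{s\ge1:u_{s-1}\ge\log(d+1)\},$$
$$B_s=A^8u_s,\qquad N=A^{40}u_S,\qquad k=\Big\lfloor\frac n{(1+2\kappa)N}\Big\rfloor.$$
We assume $k\ge A$. Since $u_S\le\max\{2x,4\log(d+1)\}$, this asks that $n$ exceed a multiple of $x+\log d$. The exponents are chosen to make the proofs easy to check, and are far too large for practical use.

Form disjoint cells of $k$ observations. Assign $\kappa N$ cells to each of two pilot samples and $N$ cells to the main sample. Let $V_i$ be the estimate from cell $i$. For $0\le s<S$, divide the second pilot and the main sample each into $B_s$ equal groups of cells, called the *level-$s$ batches*.

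**Contrasts.** Add an index $0$ with the convention $y(0)=0$, and put $\ell_{ab}(y)=y(a)-y(b)$. Let $\mathcal L$ consist of all $\ell_{ab}$ with $a\ne b$. If $S=1$, keep only those with $a=0$ or $b=0$.

**Algorithm 1 (Chained COSI).**

1. *Scales.* For $\ell\in\mathcal L$, let $M_\ell$ and $I_\ell$ be the median and interquartile range of $\ell(V_i)$ over the first pilot. For $v\subseteq\{0,\dots,d\}$, let $r(v)$ be the least element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ that is at least $I_\ell$ for every $\ell\in\mathcal L$ with both indices in $v$.

2. *Tree.* Consider nested partitions $\mathcal V_0,\dots,\mathcal V_S$ of $\{0,\dots,d\}$, with $\mathcal V_0$ trivial, $\mathcal V_S$ made of singletons, and $|\mathcal V_{s+1}|\le e^{u_s}$. Let $v_s(t)\in\mathcal V_s$ contain $t$. Choose the partitions to minimize
$$\Gamma=\max_t\sum_{s<S}\sqrt{u_s}\,r(v_s(t)).$$
View them as a tree. A child $c$ of $v\in\mathcal V_s$ is a *link of level $s$*. Let $\pi(t)$ be the set of links from the root to the leaf $\{t\}$.

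3. *Clipping.* Label the root $0$. A child $c$ of $v$ inherits the label of $v$ if $r(c)=r(v)>0$, and is labelled $\min c$ otherwise. If $c$ and $v$ have labels $a\ne b$, put $\ell_c=\ell_{ab}$ and $r_c=r(v)$, and let $h_c(y)$ be $\ell_c(y)-M_{\ell_c}$ clipped to $[-Ar_c,Ar_c]$. If the labels agree, set $\ell_c,r_c,h_c$ to zero.

4. *Centre.* For a batch $J$, let $\operatorname{av}_J$ denote the average over its cells, and put
$$e_c(J)=\ell_c(\hat\theta_J)-\operatorname{av}_Jh_c(V_i).$$
For a link of level $s$, let $\vartheta_c$ be the median of $e_c(J)$ over the level-$s$ batches of the second pilot. Let $\bar h$ and $\hat\Sigma$ be the empirical mean and covariance of $(h_c(V_i))_c$ over the main sample. Set
$$\bar\theta(t)=\sum_{c\in\pi(t)}(\vartheta_c+\bar h_c).$$

5. *Bias bounds.* For a link of level $s$, let $Q_c$ be the $(Au_s)$-th largest value of $|e_c(J)-\vartheta_c|$ over the level-$s$ main batches. Let $Q^\circ_t$ be the $(Ax)$-th largest value of $|\sum_{c\in\pi(t)}(e_c(J)-\vartheta_c)|$ over the level-$0$ main batches. Put
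$$Q=\max_t\sum_{c\in\pi(t)}Q_c,\qquad Q^\circ=\max_tQ^\circ_t.$$

6. *Radii.* For $y$ indexed by the links, write $\|y\|_*=\max_t|\sum_{c\in\pi(t)}y_c|$. Let $\hat q$ be the $(1-\alpha e^{-\kappa^2x})$-quantile of $\|N(0,\hat\Sigma)\|_*$. Return the balls with centre $\bar\theta$ and radii
$$R=\frac{\hat q+6\kappa\Gamma}{\sqrt N}+Q,\qquad R^\circ=\frac{\hat q+6\kappa\Gamma}{\sqrt N}+Q^\circ.$$

The two balls coincide when $S=1$. The labelling has three consequences that we use repeatedly:
$$\sum_{c\in\pi(t)}\ell_c(y)=y(t),\qquad I_{\ell_c}\le r_c\ \text{ if }\ell_c\ne0,\qquad\sum_cr_c\le2r(v)\ \text{ along any path down from }v.\tag{3}$$
The first holds because each leaf is labelled by its own element. The second holds because the label of $v$ lies in $v$ or in an ancestor with the same value of $r$. The third holds because $r(\cdot)$ at least halves across every link with $r_c>0$.

### 2.1 Validity of Chained COSI

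The median bias of a contrast at sample size $m$ is
$$\Delta_m(\ell)=\Big(\tfrac12-\min\big\{\mathbb P(\ell(\hat\theta_{[m]}-\theta)\ge0),\ \mathbb P(\ell(\hat\theta_{[m]}-\theta)\le0)\big\}\Big)_+.$$
Let $m_s=kN/B_s$ be the size of a level-$s$ main batch. Put $\Delta=\max_t\Delta_{m_0}(\ell_{t0})$ and $\Delta^{(s)}=\max_{\ell\in\mathcal L}\Delta_{m_s}(\ell)$.

**Theorem 2.1 (Finite-sample validity).** *For every $P$ and every estimator, conditionally on the pilot samples,*
$$\mathbb P(\|\bar\theta-\theta\|>R^\circ)\le\alpha\exp\big(2B_0(\Delta-\kappa^7)_+\big),\tag{4}$$
$$\mathbb P(\|\bar\theta-\theta\|>R)\le\alpha\max_{s<S}\exp\big(2B_s(\Delta^{(s)}-\kappa^7)_+\big).\tag{5}$$

Section S.3 contains the proof. The quantity $\Delta$ in (4) is the one in (1), for $B_0$ batches. With the default $x$, the number $B_0$ does not depend on $d$, although it exceeds the choice of KBW by a factor depending on $\kappa$. Bound (4) assumes nothing about the estimator on the small cells. Both bounds equal $\alpha$ once the median biases fall below a fixed threshold, whereas (1) approaches $\alpha$ only if $B\Delta\to0$.

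## 3 Radius of Chained COSI

Let $\psi$ be an $\mathbb R^d$-valued function such that $\psi(X_1)$ has mean zero and covariance $\Sigma$. It plays the role of an influence function, and the algorithm does not know it. Write $\sigma_\ell^2=\mathbb E\,\ell(\psi(X_1))^2$. Let $\bar\psi_J$ be the average of $\psi$ over the observations in $J$, and put
$$D_J=\hat\theta_J-\theta-\bar\psi_J.$$
Let $\eta_m$ be numbers such that, for every $\ell\in\mathcal L$,
$$\mathbb P\Big(|\ell(D_{[m]})|>\frac{\eta_m\sigma_\ell}{\sqrt m}\Big)\le\eta_m,\qquad\sup_z\Big|\mathbb P\big(\sqrt m\,\ell(\bar\psi_{[m]})\le\sigma_\ell z\big)-\Phi(z)\Big|\le\eta_m.\tag{6}$$
The second inequality is required only when $\sigma_\ell>0$. Each of our two conditions concerns one contrast at a time.

**(M1)** $\eta_m\le\kappa^{30}$ for $k\le m\le n$.

**(M2)** $\mathbb E\exp(\kappa|\ell(\psi(X_1))|/\sigma_\ell)\le2$ for all $\ell\in\mathcal L$ with $\sigma_\ell>0$.

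**Theorem 3.1 (Gaussian radius).** *Under (M1), both balls have coverage at least $1-\alpha$, and with probability at least $1-4e^{-Ax}$,*
$$R\le\frac{(1+C\kappa)q_\alpha+C\kappa\sigma\sqrt x}{\sqrt n}.\tag{7}$$
*For the default $x$, this gives*
$$R\le(1+C\kappa)\,\frac{q_\alpha}{\sqrt n}.\tag{8}$$
*Under (M1) and (M2), the same bounds hold for $R^\circ-\max_J\|D_J\|$, where $J$ ranges over the $B_0$ main batches of level $0$.*

The proof is in Section S.4. No moment of the estimator is assumed, and $\Sigma$ may be singular or have very unequal variances. Unlike (2), the bound has no pilot error and no Rademacher complexity.

**Corollary 3.2.** *Let $P$, $d$, $\alpha$ and the estimator vary with $n$, with $\log(d/\alpha)=o(n)$. Suppose that (6) holds for one sequence $\eta_m\to0$ not depending on $n$. Use the default $x$, and let $A\to\infty$ slowly enough. Then the ball of radius $R$ has coverage at least $1-\alpha$ for all large $n$, and $R\le(1+o(1))q_\alpha/\sqrt n$ with probability tending to one.*

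Indeed, $k\to\infty$ for each fixed $A$, so $k\ge A$ and (M1) hold eventually.

## 4 Limits on Further Improvement

Each part of the next result applies to balls with an arbitrary data-dependent centre and radius $\hat R$.

**Theorem 4.1.** *Fix $\alpha\in(0,1/2]$.*

*(a) (The constant.) Let $X_i\sim N(\theta,\Sigma)$ with $\Sigma$ known, and let $\gamma<1-\alpha$. If, for all $\theta$, a ball has coverage at least $1-\alpha$ and $\mathbb P_\theta(\hat R\le\rho)\ge1-\gamma$, then $\rho\ge q_{\alpha+\gamma}/\sqrt n$.*

*(b) (Few batches.) Let $d\to\infty$, $B=o(\log d)$ and $n_1+\dots+n_B=n$. Consider a ball computed from independent vectors $W_1,\dots,W_B\in\mathbb R^d$. Suppose that it covers $\theta$ with probability at least $1-\alpha$ whenever $\theta(t)$ is a median of $W_j(t)$ for all $j,t$. Then, under $W_j\sim N(\theta,I_d/n_j)$ and for each $\varepsilon\in(0,1)$,*
$$\liminf\ \sup_\theta\,\mathbb P_\theta\Big(\hat R\ge(2-\varepsilon)\sqrt{2\log d/n}\Big)\ge1-\alpha.$$

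*(c) (The dimension.) Let $n\to\infty$ through even values with $(\log d)/n\to c\in(0,\infty)$, and let $0<\rho<\sqrt{e^{2c}-1}$. Consider the $2^d$ laws with independent coordinates that take values $\pm\sqrt{1+\rho^2}$ and have means $\theta(t)\in\{\pm\rho\}$. Every ball with coverage at least $1-\alpha$ under these laws satisfies $\liminf\sup_\theta\mathbb P_\theta(\hat R\ge\rho)\ge1-\alpha$.*

This is proved in Section S.5. Part (a) matches (8), because there $\gamma\le4(\alpha/2)^A$ is negligible beside $\alpha$.

When $\Sigma=I_d$, we have $q_\alpha\sim\sqrt{2\log d}$. Part (b) therefore gives a factor of two. It applies to every COSI set for the coordinatewise zero-median class, whatever its test or shape: count the pilot as a batch and take the smallest ball containing the set. Our ball of radius $R^\circ$ avoids this bound because it also uses the cell estimates.

In part (c), the covariance is $I_d$, and the sample mean satisfies (6) with $\eta_m=O(m^{-1/2})$. The Gaussian radius tends to $\sqrt{2c}$, which is less than $\sqrt{e^{2c}-1}$. So for every $c>0$, no procedure achieves the conclusion of Corollary 3.2.

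## 5 Illustrations of Chained COSI

### 5.1 Inference for Many Medians

Let $\theta(t)$ be a median of the $t$-th coordinate, whose distribution function is $F_t$. Use the coordinatewise sample median. In even samples, choose between the two middle values by a fair coin, which we regard as part of the data. Take $x=\lceil\log((d+1)/\alpha)\rceil$, so that $S=1$. The median biases vanish, and (4) gives coverage $1-\alpha$ for every distribution.

Suppose in addition that $F_t^{-1}(1/2+v)=\theta(t)+(1+o(1))v/f_t$ as $v\to0$, uniformly in $t$, with $f_t>0$. Apply the representation of Bahadur (1966) to uniform order statistics and transform by $F_t^{-1}$. This gives (6) with $\eta_m\to0$ and
$$\psi_t(X)=\big(1/2-\mathbf 1\{X(t)\le\theta(t)\}\big)/f_t.$$
Thus (7) holds for large $n$ when $\log(d/\alpha)=o(n)$, under any dependence between coordinates. The radius is $1+O(\kappa)$ times the Gaussian one whenever $q_\alpha$ is of order $\sigma\sqrt x$.

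### 5.2 Inference for a Mean

For the sample mean, $D_J=0$. Suppose that $\mathbb E|\ell(X_1-\theta)|^{2+\delta}\le L\sigma_\ell^{2+\delta}$ for all $\ell\in\mathcal L$, with $\delta\in(0,1]$. The Berry–Esseen theorem gives $\eta_m\le CLm^{-\delta/2}$. Coverage $1-\alpha$ and (8) then hold once
$$n\ge C(L,\delta)\,\kappa^{-40-60/\delta}\log((d+1)/\alpha).$$
The algorithm does not use $L$ or $\delta$. This covers both examples of Section 2.

### 5.3 Inference in Other Norms

Let the parameter lie in a normed space of dimension $p$. Use as coordinates a $\kappa$-net of the dual unit sphere, which can be chosen with $d\le(3/\kappa)^p$. The parameter values whose coordinates lie within $R$ of $\bar\theta$ form a confidence set of diameter at most $2R/(1-\kappa)$. By (8), this is at most $1+C\kappa$ times the diameter of the Gaussian ball in the original norm. For fixed $\kappa$ and $\alpha$, the condition $\log d=o(n)$ holds whenever $p=o(n)$.

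## 6 Conclusions

When $\log d=o(n)$, validity under marginal median conditions has no first-order cost in radius, even without a joint central limit theorem. Reaching the Gaussian radius requires more information than $o(\log d)$ batch estimates contain.

The result has limitations. Its constants are impractically large, and we have not studied the cost of optimizing the tree. The radius is sharp, but the coverage may exceed $1-\alpha$. The construction also needs IID data and a sample size of at least a multiple of $\log d$. The sets of KBW need neither and remain available outside that range.

---

# Supplement

Write $\omega=\kappa\Gamma$, and let $s(c)$ be the level of a link $c$. There are at most $e^{u_s}$ links of level $s$, and at most $e^{u_S}$ links in all. Also $x\ge2$, and
$$\sum_{c\in\pi(t)}\kappa\,r_c\sqrt{u_{s(c)}}\le\omega\quad\text{for every }t.\tag{E.1}$$

## S.1 Auxiliary Results on Gaussian Approximation along a Tree

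We use a smooth maximum and interpolation, following Chatterjee (2005) and Chernozhukov et al. (2013). An ordinary smooth maximum has a single temperature and does not adapt to the covariance. We give each vertex of the tree its own temperature. Similar recursions occur in hierarchical spin glass models (Ruelle, 1987).

In this section the tree is fixed, and vectors $y$ satisfy $y_c=0$ whenever $r_c=0$. For a tensor $T$ indexed by links, put
$$|T|_r=\sum_{c_1,\dots,c_j}|T_{c_1\dots c_j}|\,r_{c_1}\cdots r_{c_j}.$$
This norm is multiplicative over tensor products.

**Lemma S.1.** *There is a smooth function $F$ with $\|y\|_*\le F(y)\le\|y\|_*+2\omega$ and*
$$|\nabla F|_r\le2\Gamma/\sqrt x,\qquad|\nabla^2F|_r\le16A\Gamma,\qquad|\nabla^3F|_r\le500A^2\Gamma\sqrt{u_S}.$$

*Proof.* Put $F_v=0$ if $r(v)=0$. Otherwise, for $v\in\mathcal V_s$, define
$$\beta_v=\frac{A\sqrt{u_s}}{r(v)},\qquad F_v=\frac1{\beta_v}\log\sum_{c\text{ child of }v}e^{\beta_v\chi_c},\qquad\chi_c(y)=y_c+F_c(y).$$
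At the root, include both $\chi_c(y)$ and $\chi_c(-y)$ in the sum, and call the result $F$.

Each sum has at most $e^{2u_s}$ terms. So $F_v$ exceeds the largest $\chi_c$ by an amount between $0$ and $2u_s/\beta_v=2\kappa\sqrt{u_s}\,r(v)$. Induction from the leaves gives $\|y\|_*\le F\le\|y\|_*+2\omega$.

Let $\langle\cdot\rangle$ be the average over the terms with weights proportional to $e^{\beta_v\chi_c}$, and put $\delta_c=\nabla\chi_c-\nabla F_v$. Differentiation gives
$$\nabla F_v=\langle\nabla\chi_c\rangle,\qquad\nabla^2F_v=\langle\nabla^2\chi_c\rangle+\beta_v\langle\delta_c^{\otimes2}\rangle,$$
$$\nabla^3F_v=\langle\nabla^3\chi_c\rangle+3\beta_v\operatorname{Sym}\langle\nabla^2\chi_c\otimes\delta_c\rangle+\beta_v^2\langle\delta_c^{\otimes3}\rangle.$$
Each gradient is an average of signed indicators of paths down from $v$. By (3), its norm is at most $2r(v)$, and so $|\delta_c|_r\le4r(v)$. The first derivative bound follows because $r(\text{root})\le\Gamma/\sqrt x$.

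Next,
$$|\nabla^2F_v|_r\le\max_c|\nabla^2F_c|_r+16A\sqrt{u_s}\,r(v).$$
By induction, the right side is at most $16A$ times the largest sum of $\sqrt{u_{s'}}\,r(v')$ along a path starting at $v$. It is therefore at most $16A\Gamma$. Finally,
$$|\nabla^3F_v|_r-\max_c|\nabla^3F_c|_r\le12\beta_vr(v)\Big(\max_c|\nabla^2F_c|_r+16\beta_vr(v)^2\Big)\le192A^2\Gamma\sqrt{u_s}.$$
Summing over levels and using $\sum_{s<S}\sqrt{u_s}\le2.5\sqrt{u_S}$ completes the proof. ∎

**Lemma S.2.** *Let $\xi_1,\dots,\xi_N$ be IID centred vectors with $|\xi_{ic}|\le2Ar_c$, and let $W=N^{-1/2}\sum_i\xi_i$. Let $Y$ be a centred Gaussian vector with*
$$|\operatorname{Cov}(Y_c,Y_{c'})-\operatorname{Cov}(\xi_{1c},\xi_{1c'})|\le A^{-8}r_cr_{c'}\quad\text{for all }c,c'.\tag{E.2}$$
*Then, for every $z$,*
$$\mathbb P(\|W\|_*>z+4\omega)\le e^{\kappa^2x/2}\big(\mathbb P(\|Y\|_*>z)+e^{-Ax}\big).$$
*The same inequality holds with $W$ and $Y$ exchanged.*

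*Proof.* If $\Gamma=0$, both vectors vanish. Otherwise let $g(a)=1/(1+e^{-a})$ and
$$\Psi(y)=g\big(Ax\,(F(y)-z-3\omega)/\omega\big).$$
By Lemma S.1,
$$\frac{\mathbf 1\{\|y\|_*>z+4\omega\}}{1+e^{-Ax}}\le\Psi(y)\le\mathbf 1\{\|y\|_*>z\}+e^{-Ax}.\tag{E.3}$$
The first three derivatives of $g$ are bounded by $g$ in absolute value. The chain rule and $A\ge100$ give
$$|\nabla\Psi|_r\le2A^2\sqrt x\,\Psi,\qquad|\nabla^2\Psi|_r\le(4A^4+16A^3)x\,\Psi\le5A^4x\,\Psi,$$
$$|\nabla^3\Psi|_r\le(8A^6+96A^5+500A^4)x\sqrt{u_S}\,\Psi\le K\Psi,\qquad K=10A^6x\sqrt{u_S}.$$

Take $Y$ independent of the $\xi_i$. For $\tau\in[0,1]$, put
$$Z=\sqrt\tau\,W+\sqrt{1-\tau}\,Y,\qquad Z^i=Z-\sqrt{\tau/N}\,\xi_i,\qquad\varphi(\tau)=\mathbb E\Psi(Z).$$
On the segment from $Z^i$ to $Z$, the function $\log\Psi$ changes by at most $4A^3\sqrt{x/N}\le\log2$. Hence $|\nabla^3\Psi|_r\le2K\Psi(Z)$ on that segment.

For $0<\tau<1$, Gaussian integration by parts gives
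$$\varphi'(\tau)=\frac1{2\sqrt{\tau N}}\sum_i\mathbb E[\nabla\Psi(Z)\cdot\xi_i]-\frac12\mathbb E\operatorname{tr}\big(\nabla^2\Psi(Z)\operatorname{Cov}Y\big).$$
Expand $\nabla\Psi(Z)$ to first order at $Z^i$, which is independent of $\xi_i$. Take expectations, and then replace $\nabla^2\Psi(Z^i)$ by $\nabla^2\Psi(Z)$. The errors of these two steps give
$$\Big|\mathbb E[\nabla\Psi(Z)\cdot\xi_i]-\sqrt{\tau/N}\,\mathbb E\operatorname{tr}\big(\nabla^2\Psi(Z)\operatorname{Cov}\xi_1\big)\Big|\le\Big(\frac12+1\Big)\frac\tau N(2A)^3\,2K\varphi(\tau).$$
With (E.2) and $N=A^{40}u_S$, we obtain
$$|\varphi'|\le\big(\tfrac52A^{-4}x+12A^3K/\sqrt N\big)\varphi\le3A^{-4}x\,\varphi.$$
Thus $|\log\varphi(1)-\log\varphi(0)|\le3A^{-4}x$. Both claims follow from (E.3), since $(1+e^{-Ax})e^{3A^{-4}x}\le e^{\kappa^2x/2}$. ∎

## S.2 Auxiliary Result on the Sign Test

**Lemma S.3.** *Fix a level $s$, a contrast $\ell$, a number $\vartheta$, and a function $h$ with $|h|\le H$. Let $T$ be the $(Au_s)$-th largest value of $|\ell(\hat\theta_J)-\operatorname{av}_Jh(V_i)-\vartheta|$ over the level-$s$ main batches. Put $b=\vartheta+\mathbb Eh(V_1)-\ell(\theta)$. Then*
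$$\mathbb P\big(|b|>T+A^{-2}H\sqrt{u_s/N}\big)\le e^{-2Au_s}\exp\big(2B_s(\Delta_{m_s}(\ell)-\kappa^7)_+\big).$$

*Proof.* By symmetry, assume $b\ge0$. A batch has $p=N/B_s\ge A^{32}$ cells. Put $\varepsilon=A^{-6}$, so that $\varepsilon H/\sqrt p=A^{-2}H\sqrt{u_s/N}$. We first show that
$$\mathbb P\big(\operatorname{av}_Jh-\mathbb Eh\ge-\varepsilon H/\sqrt p\big)\ge\tfrac12+\tfrac\varepsilon4.\tag{E.4}$$
If the standard deviation of $h(V_1)$ is at most $\varepsilon H/2$, Chebyshev's inequality gives the lower bound $3/4$. Otherwise the standard deviation lies in $(\varepsilon H/2,H]$, and $|h-\mathbb Eh|\le2H$. The Berry–Esseen theorem then gives the lower bound
$$\Phi(\varepsilon)-\frac4{\varepsilon\sqrt p}\ge\frac12+\frac\varepsilon3-4A^{-10}\ge\frac12+\frac\varepsilon4.$$

Call a batch successful if the event in (E.4) occurs and $\ell(\hat\theta_J)\le\ell(\theta)$. For such a batch,
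$$\vartheta+\operatorname{av}_Jh-\ell(\hat\theta_J)\ge b-\varepsilon H/\sqrt p.$$
So it suffices to bound the probability of fewer than $Au_s$ successes.

The batches are IID. Each succeeds with probability at least $\varepsilon/4-\Delta_{m_s}(\ell)\ge\varepsilon/5-\delta$, where $\delta=(\Delta_{m_s}(\ell)-\kappa^7)_+$. At success probability $\varepsilon/5$, the expected number of successes is $A^2u_s/5\ge20Au_s$, and Chernoff's bound gives $e^{-2Au_s}$. Raising the success probability only lowers this tail. Lowering it by at most $\delta$ multiplies the probability of each outcome by at most $(1+\delta/(1-\varepsilon/5))^{B_s}\le e^{2B_s\delta}$. ∎

## S.3 Proof of Theorem 2.1

Condition on both pilots. Put $\xi_i=(h_c(V_i)-\mathbb Eh_c)_c$ for the main cells, and define $W$ as in Lemma S.2. By (3),
$$\bar\theta(t)-\theta(t)=\frac1{\sqrt N}\sum_{c\in\pi(t)}W_c+b(t),\qquad b(t)=\sum_{c\in\pi(t)}\big(\vartheta_c+\mathbb Eh_c-\ell_c(\theta)\big).\tag{E.5}$$

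**The covariance.** By Hoeffding's inequality, the empirical mean of $h_c$ is within $A^{-10}r_c$ of its expectation, except with probability $2\exp(-NA^{-22}/2)$. The same holds for $h_ch_{c'}$ with tolerance $A^{-9}r_cr_{c'}$. There are at most $2e^{2u_S}$ such means. When all are within tolerance, each entry of $\hat\Sigma$ has error at most $3A^{-9}r_cr_{c'}$. Hence
$$\mathbb P\big(N(0,\hat\Sigma)\text{ violates (E.2)}\big)\le e^{-Ax}.\tag{E.6}$$

**The fluctuation.** Let $z_0$ be the infimum of the $(1-\alpha e^{-\kappa^2x})$-quantiles of $\|Y\|_*$ over all Gaussian laws satisfying (E.2). It is not random, and $\hat q\ge z_0$ outside the event in (E.6). Apply Lemma S.2 along a sequence of such quantiles decreasing to $z_0$. This gives
$$\mathbb P(\|W\|_*>\hat q+4\omega)\le\alpha e^{-\kappa^2x/2}+e^{\kappa^2x/2-Ax}+e^{-Ax}.\tag{E.7}$$

**The bias.** Let $t^*$ maximize $|b(t)|$. It is fixed given the pilots. Let $\Lambda\ge1$ be the factor multiplying $\alpha$ in the bound being proved.

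For (4), apply Lemma S.3 at level $0$, with $\ell=\ell_{t^*0}$ and with $h$ and $\vartheta$ the sums of $h_c$ and $\vartheta_c$ over $\pi(t^*)$. By (3), we can take $H=2A\Gamma/\sqrt x$. Thus $\|b\|\le Q^\circ+2\omega/\sqrt N$, except with probability $\Lambda e^{-Ax}$.

For (5), apply Lemma S.3 to each link of $\pi(t^*)$ with $\ell_c\ne0$, at its own level and with $H=Ar_c$. By (E.1), $\|b\|\le Q+\omega/\sqrt N$, except with probability $\Lambda\sum_se^{-2Au_s}\le\Lambda e^{-Ax}$.

Combine either bound with (E.5) and (E.7). Since $x\ge2$ and $e^{-x}\le\alpha/2$, the miscoverage is at most
$$\Lambda\big(\alpha e^{-\kappa^2}+3e^{-(A-1)x}\big)\le\Lambda\alpha\big(e^{-\kappa^2}+2e^{-2(A-2)}\big)\le\Lambda\alpha.\qquad∎$$

## S.4 Proof of Theorem 3.1

Put $\eta=A^{-30}$ and $\varsigma_\ell=\sigma_\ell/\sqrt k$, and let $k\le m\le n$. If $\sigma_\ell>0$, then (6) puts the distribution function of $\sqrt m\,\ell(\hat\theta_{[m]}-\theta)/\sigma_\ell$ within $3\eta$ of $\Phi$. If $\sigma_\ell=0$, then $\ell(\hat\theta_{[m]}-\theta)=0$ with probability at least $1-\eta$. In both cases $\Delta_m(\ell)\le3\eta\le\kappa^7$, so coverage follows from Theorem 2.1.

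The variable $\|G\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry (Borell, 1975) and $\alpha\le1/2$ give, for $v\ge0$,
$$\mathbb P(\|G\|>q_\alpha+\sigma v)\le1-\Phi\big(\Phi^{-1}(1-\alpha)+v\big)\le\alpha e^{-v^2/2}.\tag{E.8}$$
In particular, $\mathbb E\|G\|\le q_\alpha+\sigma$.

**Step 1: the tree.** We have $|\mathcal L|\le e^{u_S}$, and the first pilot has $A^{39}u_S$ cells. By the Dvoretzky–Kiefer–Wolfowitz inequality, all its empirical distribution functions of $\ell(V_i)$ are within $0.01$ of the true ones, except with probability $e^{-Ax}$. Since $[\Phi^{-1}(0.73),\Phi^{-1}(0.77)]\subset[0.6,0.75]$, on this event
$$\varsigma_\ell\le I_\ell\le2\varsigma_\ell,\qquad|M_\ell-\ell(\theta)|\le\varsigma_\ell\qquad(\ell\in\mathcal L).\tag{E.9}$$
This includes the case $\sigma_\ell=0$, where all three quartiles equal $\ell(\theta)$. From now on, condition on a first pilot satisfying (E.9). By (3), $\varsigma_{\ell_c}\le r_c$.

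We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). It provides nested partitions $\mathcal B_j$ of $\{0,\dots,d\}$ with $|\mathcal B_j|\le2^{2^j}$ and
$$\max_t\sum_j2^{j/2}\operatorname{diam}\mathcal B_j(t)\le C\,\mathbb E\|G\|.$$
Here $\mathcal B_j(t)$ is the part containing $t$, and the distance between $a$ and $b$ is the standard deviation of $G(a)-G(b)$.

Taking $\mathcal V_{s+1}=\mathcal B_{\lfloor\log_2u_s\rfloor}$ for $0\le s\le S-2$ gives a tree allowed in Algorithm 1. By (E.9), $r(v)\le4\operatorname{diam}(v)/\sqrt k$. The root has diameter at most $2\sigma$. Since the algorithm minimizes $\Gamma$,
$$\Gamma\le C(q_\alpha+\sigma\sqrt x)/\sqrt k.\tag{E.10}$$

**Step 2: clipping changes each link little.** For a cell $J$, put
$$U_c=\ell_c(\bar\psi_J),\qquad\zeta_c=U_c-h_c(\hat\theta_J)+\mathbb Eh_c.$$
The variable $\zeta_c$ is centred. We claim that
$$\|\zeta_c\|_{L^2}\le A^{-13}r_c.\tag{E.11}$$
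This is trivial if $r_c=0$. Otherwise let $\mu=\ell_c(\theta)-M_{\ell_c}$, so that $|\mu|\le r_c$. The value $h_c(\hat\theta_J)$ is the clipped version of $U_c+\mu+\ell_c(D_J)$. Therefore
$$|U_c+\mu-h_c(\hat\theta_J)|\le\big(|U_c|-(A-1)r_c\big)_++\min\{|\ell_c(D_J)|,2Ar_c\}.$$
By (6), the last term has $L^2$ norm at most $(\eta+2A\sqrt\eta)r_c\le3A^{-14}r_c$.

The first term vanishes if $\sigma_{\ell_c}=0$. Otherwise put $U=U_c/\varsigma_{\ell_c}$ and $a=A-1$. Using $\mathbb EU^2=1$ and (6),
$$\mathbb E(|U|-a)_+^2\le1-\int_0^{a^2}\mathbb P(U^2>v)\,dv\le2e^{-a^2/2}+2\eta a^2\le4A^{-28}.$$
Since $\varsigma_{\ell_c}\le r_c$, the first term has norm at most $2A^{-14}r_c$. Centring does not increase the $L^2$ norm, which proves (E.11).

**Step 3: the quantile.** The Gaussian vector $Y=(\ell_c(G)/\sqrt k)_c$ has the covariance of $(U_c)_c$. It satisfies (E.2), by (E.11) and $\|U_c\|_{L^2}\le r_c$. Also $\|Y\|_*=\|G\|/\sqrt k$, by (3).

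Fix a value of $\hat\Sigma$ outside the event in (E.6), and let $\hat G\sim N(0,\hat\Sigma)$. Two applications of Lemma S.2, through an independent copy of $W$, give
$$\mathbb P(\|\hat G\|_*>z+8\omega)\le e^{\kappa^2x}\big(\mathbb P(\|G\|>\sqrt k\,z)+2e^{-Ax}\big).$$
Take $\sqrt k\,z=q_\alpha+3\kappa\sigma\sqrt x$. By (E.8), the right side is at most
$$\alpha e^{\kappa^2x}\big(e^{-9\kappa^2x/2}+e^{-(A-1)x}\big)\le\alpha e^{-\kappa^2x}.$$
Hence
$$\hat q\le(q_\alpha+3\kappa\sigma\sqrt x)/\sqrt k+8\omega.\tag{E.12}$$

**Step 4: the bound on $Q$.** Put $e_c^*=\ell_c(\theta)-\mathbb Eh_c$. For any batch $J$,
$$e_c(J)-e_c^*=\ell_c(D_J)+\operatorname{av}_J\zeta_c.\tag{E.13}$$
Suppose that $J$ has $p$ cells. By (6), (E.11) and Chebyshev's inequality, the absolute value of (E.13) exceeds $2A^{-6}r_c/\sqrt p$ with probability at most $\eta+A^{-14}\le A^{-13}$.

Now let $c$ and $J$ both have level $s$. In either sample $p\ge N/(A^9u_s)$, so this threshold is at most $\kappa r_c\sqrt{u_s/N}$. The probability that at least $Au_s$ of the $B_s$ batches exceed it is at most
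$$\binom{B_s}{Au_s}A^{-13Au_s}\le(eA^{-6})^{Au_s}\le e^{-3Au_s}.$$
Take a union bound over both samples and all links. Except with probability $e^{-Ax}$, every link satisfies
$$|\vartheta_c-e_c^*|\le\kappa r_c\sqrt{u_{s(c)}/N},\qquad Q_c\le2\kappa r_c\sqrt{u_{s(c)}/N}.\tag{E.14}$$
By (E.1), $Q\le2\omega/\sqrt N$.

Together with (E.12), this shows that with probability at least $1-3e^{-Ax}$,
$$R\le\frac{q_\alpha+3\kappa\sigma\sqrt x}{\sqrt{kN}}+\frac{16\,\omega}{\sqrt N}.$$
Since $k\ge A$, we have $n\le(1+\kappa)(1+2\kappa)kN$. Now (E.10) gives (7). For the default $x$, we have $q_\alpha\ge\sigma\Phi^{-1}(1-\alpha/2)\ge\sigma\sqrt x/C$, and (8) follows.

**Step 5: the bound on $Q^\circ$.** Assume (M2). Fix a link of level $s$ with $r_c>0$, and put $\zeta=\zeta_c/r_c$.

By (M2), the $j$-th absolute moment of a standardized contrast of $\psi$ is at most $j!A^j$. Expanding the exponential and using independence gives $\mathbb Ee^{\lambda U_c/r_c}\le e^{2A^2\lambda^2}$ for $|\lambda|\le1/(2A)$. Since $|h_c-\mathbb Eh_c|\le2Ar_c$, we get $\mathbb Ee^{|\zeta|/(2A)}\le2e^{3/2}\le9$.

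Use Cauchy–Schwarz, (E.11) and $\zeta^2\le32A^2e^{|\zeta|/(4A)}$ to obtain
$$\mathbb E\big[\zeta^2e^{|\zeta|/(8A)}\big]\le A^{-13}\sqrt{288A^2}\le A^{-11}.$$
It follows that $\mathbb Ee^{\lambda\zeta}\le\exp(\lambda^2A^{-11}/2)$ for $|\lambda|\le1/(8A)$.

Choose $Ax$ of the level-$0$ main batches and give each a sign. There are at most $(2eA^7)^{Ax}\le e^{A^2x}$ choices, and each involves $NA^{-7}$ cells. Apply Chernoff's bound with $\lambda=3A^{10}\sqrt{u_s/N}\le1/(8A)$. The signed average of $\zeta$ over these cells exceeds $3\kappa\sqrt{u_s/N}$ with probability at most $e^{-9A^2u_s/2}$. A union bound over choices and links costs at most $e^{-Ax}$.

Outside this event, (E.1) shows that for every $t$ the $(Ax)$-th largest value of $|\sum_{c\in\pi(t)}\operatorname{av}_J\zeta_c|$ is at most $3\omega/\sqrt N$. Sum (E.13) along $\pi(t)$ and use (3) and (E.14). This gives
$$Q^\circ\le\max_J\|D_J\|+4\omega/\sqrt N.$$
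The bounds for $R^\circ$ now follow as at the end of Step 4. ∎

## S.5 Proof of Theorem 4.1

**(a)** Give $\theta$ the prior $N(0,\tau\Sigma)$. The posterior is Gaussian with covariance $\Sigma/(n+1/\tau)$. By Anderson (1955), translating a symmetric convex set cannot increase its centred Gaussian measure. The centre of the ball is within $\rho$ of $\theta$ with probability at least $1-\alpha-\gamma$. Hence
$$1-\alpha-\gamma\le\mathbb P\big(\|G\|\le\rho\sqrt{n+1/\tau}\big).$$
Let $\tau\to\infty$.

**(b)** We hide a few non-Gaussian coordinates among Gaussian ones, using a truncated second moment argument in the style of Ingster (1997). Put
$$a=(1-\varepsilon/2)\sqrt{2\log d/n},\qquad M=3^B\log d=d^{o(1)}.$$
Independently for each $t$, draw a fair sign $\nu_t$, and call $t$ *special* with probability $M/d$.

At an ordinary coordinate, let $\theta(t)=\nu_ta$ and $W_j(t)\sim N(\nu_ta,1/n_j)$. At a special coordinate, let $\theta(t)=2\nu_ta$ and
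$$W_j(t)\sim\tfrac13N(0,1/n_j)+\tfrac23N\big(\nu_t(2a+c_j/\sqrt{n_j}),\,1/n_j\big).$$
All these draws are independent given the signs and types. Choose $c_j\in[0,1]$ so that $\theta(t)$ is the median. This is possible because $\frac13\Phi(2a\sqrt{n_j})+\frac23\Phi(-c_j)$ is at least $1/2$ at $c_j=0$ and less than $1/2$ at $c_j=1$. The ball therefore covers $\theta$ with probability at least $1-\alpha$.

Call a special coordinate *silent* if all its $B$ draws come from the first component. Each coordinate is silent with probability $(\log d)/d$. Given the data and the set of silent coordinates, the signs at those coordinates are independent and fair. A ball of radius less than $2a$ contains at most one of $\pm2a$ in each coordinate. Thus
$$\mathbb P(\theta\text{ is covered and }\hat R<2a)\le\Big(1-\frac{\log d}{2d}\Big)^d\to0.$$
It follows that $\mathbb P(\hat R\ge2a)\ge1-\alpha-o(1)$.

It remains to remove the special coordinates. Let $P_0$ and $P_1$ be the laws of $(W_j(t))_j$ at an ordinary and a special coordinate, averaged over the sign. Then $P_1$ is a mixture of Gaussian laws. Each is within Mahalanobis distance
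$$a\sqrt n+\sqrt B=(1-\varepsilon/2+o(1))\sqrt{2\log d}$$
of the component of $P_0$ with the same sign. At distance $v$, its log likelihood ratio to that component has law $N(v^2/2,v^2)$ under the former.

Delete from each component of $P_1$ the set where this likelihood ratio exceeds $K=d^{1-\varepsilon/2}$. The deleted mass is at most $d^{-c}$ for some $c=c(\varepsilon)>0$ and all large $d$. After normalizing, we obtain a law $P_1'$ with $dP_1'/dP_0\le4K$.

Replacing $P_1$ by $P_1'$ changes the law of the data by at most $Md^{-c}\to0$ in total variation. The resulting law has $\chi^2$-divergence from $P_0^{\otimes d}$ at most
$$\big(1+4KM^2/d^2\big)^d-1\to0.$$
So $\hat R\ge2a$ with probability at least $1-\alpha-o(1)$ under $P_0^{\otimes d}$. This law is an average of the Gaussian models over $\theta\in\{\pm a\}^d$, which proves (b).

**(c)** Draw $\theta$ uniformly from $\{\pm\rho\}^d$. Call a coordinate *tied* if exactly half of its observations are positive. Under either sign, this has probability
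$$p_n=\binom n{n/2}2^{-n}(1+\rho^2)^{-n/2}\ge\frac{(1+\rho^2)^{-n/2}}{n+1}.$$
Since $\log(1+\rho^2)<2c$, we have $dp_n\to\infty$. Given the data, the signs of $\theta$ at tied coordinates are independent and fair. Hence
$$\mathbb P(\theta\text{ is covered and }\hat R<\rho)\le(1-p_n/2)^d\to0.$$
The coverage requirement now gives $\mathbb P(\hat R\ge\rho)\ge1-\alpha-o(1)$ on average over $\theta$, and therefore for some $\theta$. ∎
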